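\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\ML}{\mathsf{ML}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}

\title{One prior for Taylor expansions at many points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each expansion point there is a known Gaussian process whose posterior means, given derivative data, are the Taylor polynomials about that point. We remove the dependence of the prior on the point. For any countable set, such as $\mathbb{Q}^d$, we construct one mixture of Gaussian processes, with full support, whose posterior mean is exactly the Taylor polynomial at every point of the set and for every order. On an open set this forces the samples to be polynomials of degree at most two. We also prove that a single Taylor kernel reproduces the whole probabilistic Taylor expansion, up to an explicit error, at all points of a bounded set, and likewise for Lagrange and Hermite data. Finally, we characterise the analytic Gaussian priors whose posterior means are asymptotically Taylor polynomials at every point.
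\end{abstract}

\section{Introduction}

The Taylor polynomial of order $n$ of a function $f \colon \R^d \to \R$ about a point $a$ is
\[
T_{n,a}f(x) = \sum_{|\alpha| \leq n} \frac{\mathrm{D}^\alpha f(a)}{\alpha!}(x-a)^\alpha .
\]
\citet[Thm.~2.1]{KCTS} gave it a Bayesian interpretation. Take a \emph{Taylor kernel}
\begin{equation} \label{eq:kernel}
K(x,y) = \sum_{\alpha \in \N_0^d} \frac{w_\alpha^2}{(\alpha!)^2}\, x^\alpha y^\alpha, \qquad w_\alpha > 0,
\end{equation}
where $w_\alpha^2 = c_\alpha \lambda^\alpha$ in their notation. If the centred Gaussian process with covariance $\sigma^2 K(x-a,y-a)$ is conditioned on the derivatives of order at most $n$ at $a$, the posterior is
\begin{equation} \label{eq:source}
\GP(T_{n,a}f, \sigma^2 P_{n,a}), \quad \text{where} \quad P_{n,a}(x,y) = \sum_{|\alpha|>n} \frac{w_\alpha^2}{(\alpha!)^2}(x-a)^\alpha (y-a)^\alpha .
\end{equation}
Thus one prior serves all orders $n$, but it serves only one point $a$.

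An optimiser, a filter, or a differential equation solver expands the same function about many points, which are not known beforehand. To use~\eqref{eq:source} at each of them is to adopt a new prior for the same function at each step. This paper asks whether the prior can be chosen \emph{before} the expansion point. We show that it can: the posterior mean can be made exact on any countable set, and the posterior distribution can simultaneously be made as close to~\eqref{eq:source} as desired on any bounded set.

\subsection{Related Literature}

There are three established ways to obtain polynomial approximations as posterior means for varying data locations. One may use a polynomial kernel, which leaves no posterior uncertainty \citep{KS2017}; put an improper flat prior on the polynomials of a given degree \citep{KOS2018}; or pass to the flat limit of a smooth kernel \citep{DF2002,BATU2023}. In all three the degree is fixed before the prior is chosen or the limit is taken. The orthogonal data construction of \citet[Sec.~5]{KCTS} covers all degrees with a proper prior, but that prior is built from the data locations. Approximation rates in the spaces of Taylor kernels and their relatives are studied by \citet{ZS2013} and \citet{KSuzuki}.

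Several ideas that we use come from elsewhere. Integrable random variables with $\E[X \mid Y] = Y$ and $\E[Y \mid X] = X$ are equal, so our exact priors must have heavy tails. That non-integrable pairs can behave differently is discussed by \citet{BM1988}; this corresponds to two points and order zero. Our impossibility proof rests on bounded superharmonic functions in dimension three, as does the theory of admissibility of \citet{Brown1971}.

For Gaussian priors we use the observation of \citet{CS1991} that translation is a compact perturbation of the identity on small Hilbert spaces of entire functions. \citet{KB2022}, extending \citet{Stein1990}, showed that such compactness governs the asymptotic optimality of prediction under a misspecified covariance. Their theorem compares two given covariances along all admissible designs. Our bounds hold at finite $n$, for every data vector, and uniformly in the nodes, and our converse needs only derivative data at $d+1$ points.

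\subsection{Contributions}

Our main result is Theorem~\ref{thm:exact}, together with its refinement in Theorem~\ref{thm:both}. For any countable $A \subset \R^d$ there is one Gaussian process with a discrete hyperprior on its kernel whose posterior mean is $T_{n,a}f$ for all $a \in A$ and all $n$. The result cannot be extended to a set $A$ with an interior point (Theorem~\ref{thm:open}), and the hyperprior is needed as soon as $A$ has two points (Proposition~\ref{prop:two}).

Theorem~\ref{thm:gauss} extends~\eqref{eq:source} to data that are not located at the centre of the kernel, including Lagrange and Hermite data. Its error terms vanish when all nodes are at the centre, which recovers~\eqref{eq:source}. Theorem~\ref{thm:general} gives a lower bound and a characterisation for general analytic Gaussian priors. Section~\ref{sec:examples} contains two examples.

These results concern which priors exist. We do not claim that the mixture has a finite posterior variance or a closed form. Nor do we claim frequentist calibration, which is a known difficulty for analytic kernels \citep{KO2026}.

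\subsection{Notation}

We use standard multi-index notation, with $e_i$ the $i$th unit vector. The space $\Pol_n$ of polynomials of total degree at most $n$ has dimension $N_n$. Let $\Ent$ be the Fr\'echet space of entire functions on $\mathbb{C}^d$ that are real on $\R^d$, with the norms $\|f\|_\rho = \sup_{\|z\|_2 \leq \rho} |f(z)|$. Outside Section~\ref{sec:general}, a \emph{prior} is a Borel probability measure on $\Ent$. We write $h_{n,a} = T_{n,a} - T_{n-1,a}$, with $T_{-1,a} = 0$. Cauchy's estimate for $\zeta \mapsto f(a + \zeta(z-a))$ on the circle $|\zeta| = 2$ gives
\begin{equation} \label{eq:cauchy}
\|h_{n,a}f\|_\rho \leq 2^{-n}\|f\|_{\rho'}, \quad \text{where} \quad \rho' = 2\rho + 3\|a\|_2 .
\end{equation}
Total variation distance is $\TV(\mu,\nu) = \sup_B |\mu(B) - \nu(B)|$, and $\KL$ is the Kullback--Leibler divergence.

\section{A Probabilistic Taylor Expansion at Many Points}

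In this section we construct a prior whose posterior means are Taylor polynomials on a countable set, and then show that the construction cannot be taken much further.

\subsection{Exact Priors}

To observe the derivatives of order at most $n$ at $a$ is to observe $T_{n,a}f$. For a finite measure $\nu$ on $\Ent$, set
\[
F_\nu(a,\rho,u) = \int \|f\|_\rho \, \ind\{|f(a)| \leq u\} \, \mathrm{d}\nu(f).
\]
We call a prior $\Pi$ \emph{exact at $a$} if, for $f \sim \Pi$,
\begin{itemize}
\item[(E1)] $F_\Pi(a,\rho,u) < \infty$ for all $\rho, u > 0$;
\item[(E2)] $\E[f(x) \mid T_{n,a}f] = T_{n,a}f(x)$ almost surely, for all $n \in \N_0$ and $x \in \R^d$.
\end{itemize}
Condition (E1) ensures that the posterior means are absolutely convergent integrals, even if the prior mean is not. Every Gaussian prior satisfies it by Fernique's theorem. It also gives the posterior a spread of the same order as the Taylor remainder. Indeed, by Cauchy's estimate, for $\|x-a\|_2 \leq 1$,
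\[
\E\big[\, |f(x) - T_{n,a}f(x)| \;\big|\; T_{n,a}f \,\big] \leq \E\big[\, \|f\|_{\|a\|_2+2} \;\big|\; T_{n,a}f \,\big] \, \|x-a\|_2^{n+1},
\]
and the expectation on the right is almost surely finite.

We say that a finite measure $\nu$ is \emph{balanced at $a$} if it satisfies (E1) and
\begin{equation} \label{eq:balance}
\int h_{n,a}f(x) \, \chi(T_{n-1,a}f) \, \mathrm{d}\nu(f) = 0
\end{equation}
for all $n \geq 1$, all $x \in \R^d$, and all bounded measurable $\chi \colon \Pol_{n-1} \to \R$ such that $\chi(p) = 0$ when $|p(a)|$ is sufficiently large. A prior is exact at $a$ if and only if it is balanced at $a$. One direction follows from $h_{n,a}f = (f - T_{n-1,a}f) - (f - T_{n,a}f)$. The other follows from $f - T_{n,a}f = \sum_{m>n} h_{m,a}f$, the bound~\eqref{eq:cauchy}, and dominated convergence.

\subsection{Replicating Taylor Polynomials on a Countable Set}

A \emph{Gaussian combination} is a finite measure $\sum_j \pi_j \gamma_j$, where the sum is countable, $\pi_j \geq 0$, and each $\gamma_j$ is a centred Gaussian measure on $\Ent$. It is \emph{integrable} if every norm $\|\cdot\|_\rho$ has a finite integral. The following lemma balances a measure at one point by adding a small mass of polynomials. At other prescribed points these polynomials are so large that they hardly affect the posterior given data of moderate size.

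\begin{lemma} \label{lem:step}
Let $\nu$ be an integrable Gaussian combination, $a \in \R^d$, $B \subset \R^d \setminus \{a\}$ a finite set, $k \geq 1$, and $\eta > 0$. There is an integrable Gaussian combination $\nu'$ of mass at most $\eta$ such that
\begin{itemize}
\item[(i)] $\nu + \nu'$ is balanced at $a$;
\item[(ii)] $F_{\nu'}(a,\rho,u) \leq 4F_\nu(a,\rho',u) + \eta$ for all $\rho \leq k$ and $u > 0$, with $\rho'$ as in~\eqref{eq:cauchy};
\item[(iii)] $F_{\nu'}(b,k,k) \leq \eta$ for every $b \in B$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\nu = 0$, take $\nu' = 0$. Otherwise, by rescaling $\nu$ and $\eta$, we may assume that $\nu$ has mass one. Let $f \sim \nu$ and $Z \sim \mathrm{N}(0,1)$ be independent. For $t \in (0, \min\{1,\eta\}]$ and $n \geq 1$, set
\[
t_n = 2^{-n}t, \qquad \zeta = \eta \exp\big(-(k+\|a\|_2)^2\big), \qquad p_n(x) = \frac{1}{n!}\bigg(\sum_{i=1}^d (x_i - a_i)^2\bigg)^n ,
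\]
and define
\[
g_n = T_{n-1,a}f + \frac{\zeta Z p_n - (1+t_n)\, h_{n,a}f}{t_n} \quad \text{and} \quad \nu' = \sum_{n=1}^\infty t_n \operatorname{Law}(g_n).
\]
Each $g_n$ is a continuous linear function of $(f,Z)$, so $\nu'$ is a Gaussian combination. Its mass is $t$. By~\eqref{eq:cauchy},
\begin{equation} \label{eq:dom}
t_n\|g_n\|_\rho \leq 4 \cdot 2^{-n}\|f\|_{\rho'} + \zeta|Z| \frac{(\rho + \|a\|_2)^{2n}}{n!}.
\end{equation}
Summing over $n$ shows that $\nu'$ is integrable. Because $g_n(a) = f(a)$ and $\E|Z| \leq 1$, it also proves (ii).

For (i), fix $n$, $x$, and $\chi$, and let $J$ be the integral in~\eqref{eq:balance} for $\nu$. If $j > n$, then $T_{n,a}g_j = T_{n,a}f$, so these terms of $\nu'$ together contribute $\sum_{j>n} t_j J = t_n J$. Because $2n > n$, the term $j = n$ contributes $-(1+t_n)J$. If $j < n$, then $h_{n,a}g_j = 0$ unless $n = 2j$. In that case $h_{n,a}g_j = \zeta Z p_j / t_j$, while $T_{n-1,a}g_j$ is a function of $f$ alone, so the contribution is zero. The integral for $\nu + \nu'$ is therefore $J + t_nJ - (1+t_n)J = 0$.

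It remains to choose $t$. For $b \in B$ we have $t_n g_n(b) \to \zeta Z p_n(b) - h_{n,a}f(b)$ as $t \to 0$. The limit is almost surely non-zero because $p_n(b) > 0$. Hence $|g_n(b)| \to \infty$ almost surely. The right-hand side of~\eqref{eq:dom} does not depend on $t$, so dominated convergence gives
\[
F_{\nu'}(b,k,k) = \E \sum_{n=1}^\infty t_n \|g_n\|_k \, \ind\{|g_n(b)| \leq k\} \to 0 \quad \text{as} \quad t \to 0 .
\]
As $B$ is finite, (iii) holds for sufficiently small $t$.
\end{proof}

\begin{theorem} \label{thm:exact}
Let $A \subset \R^d$ be countable, $\Pi_0$ any centred Gaussian prior, and $\varepsilon \in (0,1)$. There is a countable mixture $\Pi$ of centred Gaussian priors such that $\Pi \geq (1-\varepsilon)\Pi_0$ and $\Pi$ is exact at every $a \in A$.
\end{theorem}

\begin{proof}
Assume that $A$ is non-empty and let $a_1, a_2, \ldots$ be a sequence in $A$ that visits every point infinitely often. Set $\nu_0 = \Pi_0$. For $k \geq 1$, let $k^-$ be the largest $j < k$ with $a_j = a_k$, or $k^- = -1$ if there is none, and set
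\[
\mu_k = \sum_{k^- < j < k} \nu_j .
\]
Let $\nu_k$ be the measure that Lemma~\ref{lem:step} provides for $\mu_k$, the point $a_k$, the set $B = \{a_1,\ldots,a_k\} \setminus \{a_k\}$, the integer $k$, and $\eta = 2^{-k}\varepsilon$. Then $\nu = \sum_{j \geq 0}\nu_j$ is a Gaussian combination of mass at most $1+\varepsilon$.

Fix $a \in A$ and let $k_1 < k_2 < \cdots$ be the times at which it is visited. We have
\begin{equation} \label{eq:blocks}
\nu = \sum_{i=1}^\infty (\mu_{k_i} + \nu_{k_i}),
\end{equation}
and each summand is balanced at $a$ by (i). The measure $\sum_i \mu_{k_i}$ is the sum of $\nu_0$ and those $\nu_j$ for which $a_j \neq a$. For such $j$, property (iii) gives $F_{\nu_j}(a,\rho,u) \leq 2^{-j}\varepsilon$ once $j \geq \max\{k_1,\rho,u\}$. The finitely many remaining $\nu_j$ are integrable. Hence $\sum_i F_{\mu_{k_i}}(a,\rho,u) < \infty$ for all $\rho$ and $u$. By (ii),
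\[
F_{\nu_{k_i}}(a,\rho,u) \leq 4F_{\mu_{k_i}}(a,\rho',u) + 2^{-k_i}\varepsilon \quad \text{whenever} \quad k_i \geq \rho,
\]
so these terms are summable too. Thus $\nu$ satisfies (E1). The integral in~\eqref{eq:balance} converges absolutely and may be summed over~\eqref{eq:blocks}, which shows that $\nu$ is balanced at $a$. Take $\Pi = \nu / \nu(\Ent)$.
\end{proof}

If $\Pi_0$ has full support, as it does for the exponential kernel or the Gaussian kernel, then so does $\Pi$. The derivative data then have a positive density under $\Pi_0$, so (E2) holds for Lebesgue-almost every data vector. The choice $A = \mathbb{Q}^d$ covers every expansion point that can be represented in floating-point arithmetic of any precision.

\subsection{Limits to Exact Replication}

The set $A$ may be dense, but it cannot contain a ball.

\begin{theorem} \label{thm:open}
If a prior $\Pi$ is exact at every point of a non-empty open set, then $\Pi(\Pol_2) = 1$.
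\end{theorem}

\begin{proof}
Let $f \sim \Pi$, let the segment $\{a + tv : t \in [0,1]\}$ lie in the open set, and put $g(t) = f(a+tv)$. Let $M_t^n = T_{n,t}g$. This univariate polynomial is a function of $T_{n,a+tv}f$.

We first show that the law of $M_t^n$ does not depend on $t \in [0,1]$. Let $\chi$ be a compactly supported $C^1$ function on the univariate polynomials of degree at most $n$. Set $\xi(t) = \chi(M_t^n)$ and $\Phi(t) = \E\,\xi(t)$. Because $M_t^n(t) = g(t)$, there is $u$ such that $\xi(t) = \xi'(t) = 0$ whenever $|g(t)| > u$. Moreover,
\[
\xi'(t) = g^{(n+1)}(t) \, \mathrm{D}\chi(M_t^n)\big[(\cdot - t)^n / n!\big] \quad \text{and} \quad \frac{g^{(n+1)}(t)}{(n+1)!} = h_{n+1,a+tv}f\big(a + (t+1)v\big).
\]
Hence~\eqref{eq:balance} gives $\E\,\xi'(t) = 0$ for every $t$.

Since (E1) is not uniform in the point, we cannot simply integrate this identity, and we truncate instead. Choose $C$ and $\rho$ such that $\sup_t |\xi'(t)| \leq W = C\|f\|_\rho$, and define
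\[
\Phi_k(t) = \E\big[\xi(t)\ind\{W \leq k\}\big] \quad \text{and} \quad \beta_k(t) = \E\big[W \ind\{W > k\}\ind\{|g(t)| \leq u\}\big].
\]
By (E1), $\beta_k(t)$ decreases to zero for each $t$. The function $\Phi_k$ is continuously differentiable, and $|\Phi_k'| \leq \beta_k$ because $\E\,\xi'(t) = 0$. As $\xi(t) - \xi(s)$ vanishes unless $|g(s)| \leq u$ or $|g(t)| \leq u$,
\[
|(\Phi - \Phi_k)(t) - (\Phi - \Phi_k)(s)| \leq \big(\beta_k(s) + \beta_k(t)\big)|t-s| .
\]
Let $\eta > 0$ and $A_k = \{t : \beta_k(t) \leq \eta\}$. By the uniform continuity of $\Phi_k'$, we have $|\Phi(t) - \Phi(s)| \leq 4\eta|t-s|$ for all sufficiently close $s,t \in A_k$. Dividing $[0,1]$ into short intervals shows that $\Phi(A_k)$ has outer Lebesgue measure at most $4\eta$. The sets $A_k$ increase to $[0,1]$, so the same bound holds for $\Phi([0,1])$. Since $\eta$ is arbitrary and $\Phi$ is continuous, $\Phi$ is constant. This proves the claim.

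Now write $M_0^3 = X + Yx^3$, where $X = M_0^2$ and $Y = g'''(0)/6$, and identify the univariate quadratics with $\R^3$. By the claim for $n = 3$, the polynomial $T_{2,t}M_0^3$ has the law of $T_{2,t}M_t^3 = M_t^2$. By the claim for $n = 2$, this is the law of $X$. Explicitly,
\[
X + Y\gamma(t) \overset{\mathrm{law}}{=} X \quad \text{for all } t \in [0,1], \quad \text{where} \quad \gamma(t) = x^3 - (x-t)^3 = 3tx^2 - 3t^2x + t^3 .
\]
Let $z$ be in the convex hull of $\gamma([0,1])$. For each linear functional $\ell$, the intermediate value theorem gives $t$ with $\ell(z) = \ell(\gamma(t))$. So $\ell(X + Yz)$ has the law of $\ell(X)$, and by the Cram\'er--Wold theorem $X + Yz$ has the law of $X$.

The curve $\gamma$ lies in no plane, so its convex hull contains a closed ball, with centre $z_0$ say. The bounded function $\Psi(y) = (1+\|y\|_2^2)^{-1/2}$ on $\R^3$ has Laplacian $-3(1+\|y\|_2^2)^{-5/2} < 0$. The average of $\Psi(X+Yz)$ over $z$ in the boundary of the ball is therefore at most $\Psi(X + Yz_0)$, with strict inequality when $Y \neq 0$. Both have expectation $\E\,\Psi(X)$, so $Y = 0$ almost surely.

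Thus $\partial_v^3 f(a) = 0$ almost surely. Taking a countable dense set of pairs $(a,v)$ shows that, almost surely, all third derivatives of the entire function $f$ vanish on an open set.
\end{proof}

The shape of the posterior is constrained already by two points.

\begin{proposition} \label{prop:two}
Let $n \in \N_0$ and $a \neq b$. Under a prior with full support, the posterior given $T_{n,c}f$ cannot be almost surely symmetric about $T_{n,c}f$ for both $c = a$ and $c = b$.
\end{proposition}

\begin{proof}
Symmetry implies that the maps $2T_{n,a} - \Id$ and $2T_{n,b} - \Id$ preserve the prior. Their product is $\Id + 2L$, where $L = T_{n,b} - T_{n,a}$ satisfies $L^2 = 0$. Hence $f + 2kLf$ has the law of $f$ for every $k \geq 1$. Dividing by $2k$ and letting $k \to \infty$ gives $Lf = 0$ almost surely. But the kernel of $L$ is a proper closed subspace of $\Ent$.
\end{proof}

In particular, no Gaussian prior with full support is exact at two points, and no prior with full support has the posterior~\eqref{eq:source} at two points. The posterior distribution can at best be approximated, which is what we do next.

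\section{One Taylor Kernel for All Nodes}

We now keep the prior $\GP(0,\sigma^2K)$ fixed, with $K$ as in~\eqref{eq:kernel}, and move the data. A prior mean $m$ is handled by applying the results to $f - m$. The relevant feature of the kernel is the non-increasing sequence
\[
q_n = \sup\{ w_{\alpha+e_i}/w_\alpha : |\alpha| \geq n, \ 1 \leq i \leq d \}.
\]
We assume that $q_0 < \infty$. Then $w_\alpha \leq w_0 q_0^{|\alpha|}$, so the samples are entire. The reproducing kernel Hilbert space (RKHS) $\Hs$ of $K$ has the orthonormal basis $\phi_\alpha(x) = w_\alpha x^\alpha/\alpha!$.

\subsection{Gaussian Process Regression with Divided Differences}

For each coordinate $i$, let $z_{i,0}, z_{i,1}, \ldots$ be a bounded real sequence in which repetitions are allowed. Set
\[
r_i = \sup_j |z_{i,j}|, \qquad r = r_1 + \cdots + r_d, \qquad \omega_\alpha(x) = \prod_{i=1}^d \prod_{j<\alpha_i}(x_i - z_{i,j}).
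\]
Let $\Delta^\alpha f$ be $\alpha!$ times the tensor product divided difference of $f$ with the nodes $z_{i,0},\ldots,z_{i,\alpha_i}$ in coordinate $i$, so that $\Delta^\alpha\omega_\beta = \alpha!\,\delta_{\alpha\beta}$. We observe $y = (\Delta^\alpha f)_{|\alpha| \leq n}$. Define the Newton interpolant and a remainder kernel by
\[
I_nf = \sum_{|\alpha| \leq n} \frac{\Delta^\alpha f}{\alpha!}\,\omega_\alpha \quad \text{and} \quad P_n^*(x,x') = \sum_{|\alpha|>n}\frac{w_\alpha^2}{(\alpha!)^2}\,\omega_\alpha(x)\omega_\alpha(x'),
\]
and put $\Gamma_n = \GP(I_nf, \sigma^2P_n^*)$. If $z_{i,j} = a_i$ for all $i$ and $j$, then $\Delta^\alpha f = \mathrm{D}^\alpha f(a)$, $r = \|a\|_1$, and $\Gamma_n$ is the process~\eqref{eq:source}. For $d = 1$ the setting covers all Lagrange and Hermite data. For $d > 1$ and distinct nodes it covers function values on triangular grids.

Denote the actual posterior by $\GP(s_n,\sigma^2P_n)$. We recall that $s_n$ is the element of $\Hs$ of least norm with the data $y$, and that $P_n$ is the reproducing kernel of the subspace of functions with zero data. If $\sigma^2\Sigma$ is the prior covariance matrix of $y$, the maximum likelihood estimate of $\sigma$ satisfies
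\begin{equation} \label{eq:ml}
N_n\sigma_\ML^2 = y^{\mathsf{T}}\Sigma^{-1}y = \|s_n\|_\Hs^2 .
\end{equation}
We need a standard fact about oblique projections \citep[see][]{Szyld2006}.

\begin{lemma} \label{lem:proj}
Let $T \neq 0$ be a bounded projection on a Hilbert space. Let $S$ and $Q$ be the orthogonal projections onto $(\ker T)^\perp$ and the range of $T$. Then $\|T-S\|^2 = \|T-Q\|^2 = \|T\|^2 - 1$.
\end{lemma}

\begin{proof}
Since $T = TS$, the operator $T - S = (T-S)S$ maps into $\ker T$. Hence $T^*T = S + (T-S)^*(T-S)$ and $\|T\|^2 = 1 + \|T-S\|^2$. The same argument for $T^*$ gives the identity for $Q$.
\end{proof}

\subsection{Error Bounds}

\begin{theorem} \label{thm:gauss}
Let $\varepsilon_n = rq_n\exp(2rq_0)$. For every $n \in \N_0$, every data vector, and every $x \in \R^d$,
\begin{gather}
|s_n(x) - I_nf(x)| \leq \varepsilon_n \sqrt{N_n}\,\sigma_\ML \, P_n(x,x)^{1/2}, \label{eq:mean} \\
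(1+\varepsilon_n)^{-2}P_n^*(x,x) \leq P_n(x,x) \leq (1+\varepsilon_n)^2P_n^*(x,x), \label{eq:var} \\
\KL\big(\Gamma_n \,\|\, \GP(s_n,\sigma^2P_n)\big) \leq \frac12\bigg( N_n\varepsilon_n^2\frac{\sigma_\ML^2}{\sigma^2} + \sum_{|\alpha|>n}\varepsilon_{|\alpha|-1}^2 \bigg). \label{eq:kl}
\end{gather}
\end{theorem}

\begin{proof}
Let $\psi_\alpha = w_\alpha\omega_\alpha/\alpha!$. Define mutually inverse operators on polynomials by $V\phi_\alpha = \psi_\alpha$ and $Up = \sum_\beta w_\beta^{-1}(\Delta^\beta p)\phi_\beta$. Their matrices in the basis $(\phi_\alpha)$ have unit diagonals, and their $(\beta,\alpha)$ entries vanish unless $\beta \leq \alpha$.

In one variable, the coefficient of $x^k$ in $\omega_m$ is, up to sign, an elementary symmetric polynomial in the nodes, and the $k$th divided difference of $x^m$ is a complete symmetric polynomial in the nodes. Each is a sum of $\binom{m}{k}$ monomials of degree $m-k$. Therefore
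\[
|U_{\beta\alpha}|, \, |V_{\beta\alpha}| \leq \frac{w_\alpha}{w_\beta}\prod_{i=1}^d \frac{r_i^{\alpha_i-\beta_i}}{(\alpha_i-\beta_i)!} = \exp(D)_{\beta\alpha}, \quad \text{where} \quad D = \sum_{i=1}^d r_i\partial_i .
\]
Let $Q_n$ be the orthogonal projection of $\Hs$ onto $\Pol_n$ and $Q_n^\perp = \Id - Q_n$. From $\partial_i\phi_{\alpha+e_i} = (w_{\alpha+e_i}/w_\alpha)\phi_\alpha$ we get $\|D\| \leq rq_0$ and $\|DQ_n^\perp\| \leq rq_n$. Entrywise domination implies domination in norm, so $U$ and $V$ extend to $\Hs$ with
\begin{equation} \label{eq:uv}
\|U\|, \|V\| \leq \exp(rq_0) \quad \text{and} \quad \|(U-\Id)Q_n^\perp\|, \|(V-\Id)Q_n^\perp\| \leq rq_n\exp(rq_0) \leq \varepsilon_n .
\end{equation}
On $\Hs$ we have $I_n = VQ_nU$, and so
\begin{equation} \label{eq:in}
\|I_n - Q_n\| = \|I_nQ_n^\perp\| = \|VQ_n(U-\Id)Q_n^\perp\| \leq \varepsilon_n .
\end{equation}
The function $s_n$ is orthogonal to $\ker I_n$ and satisfies $I_ns_n = I_nf$. Lemma~\ref{lem:proj} and~\eqref{eq:ml} give
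\begin{equation} \label{eq:shift}
\|s_n - I_nf\|_\Hs \leq \varepsilon_n\|s_n\|_\Hs = \varepsilon_n\sqrt{N_n}\,\sigma_\ML .
\end{equation}
As $s_n - I_nf$ lies in $\ker I_n$, which has the reproducing kernel $P_n$, this proves~\eqref{eq:mean}.

The operator $V$ maps $\Pol_n^\perp$ onto $\ker I_n$. For $g \in \Pol_n^\perp$ we have $\|Vg\|_\Hs \leq (1+\varepsilon_n)\|g\|_\Hs$ by~\eqref{eq:uv}. Since $U$ preserves $\Pol_n$, we also have $g = Q_n^\perp UQ_n^\perp Vg$, and hence $\|g\|_\Hs \leq (1+\varepsilon_n)\|Vg\|_\Hs$. Thus $(\psi_\alpha)_{|\alpha|>n}$ is a Riesz basis of $\ker I_n$ whose Gram matrix $G$ has its spectrum in $[(1+\varepsilon_n)^{-2}, (1+\varepsilon_n)^2]$. With $\psi(x) = (\psi_\alpha(x))_{|\alpha|>n}$,
\[
P_n(x,x') = \psi(x)^{\mathsf{T}}G^{-1}\psi(x') \quad \text{and} \quad P_n^*(x,x') = \psi(x)^{\mathsf{T}}\psi(x'),
\]
which proves~\eqref{eq:var}.

Write $s_n - I_nf = \sigma\sum_{|\alpha|>n}b_\alpha\psi_\alpha$, where $b$ is square-summable. The posterior and $\Gamma_n$ are the laws of $I_nf + \sigma\sum_{|\alpha|>n}Y_\alpha\psi_\alpha$ for $Y \sim \mathrm{N}(b,G^{-1})$ and $Y \sim \mathrm{N}(0,\Id)$, respectively. The series converge almost surely in $\Ent$ because $\sum_\alpha\|\psi_\alpha\|_\rho < \infty$. It suffices to bound the divergence between the two laws of $Y$.

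Let $b_M$ and $G_M$ be the restrictions to $n < |\alpha| \leq M$. Then
\[
2\,\KL\big(\mathrm{N}(0,\Id) \,\|\, \mathrm{N}(b_M,G_M^{-1})\big) = b_M^{\mathsf{T}}G_Mb_M + \operatorname{tr}(G_M - \Id) - \log\det G_M .
\]
The matrix $G_M$ dominates the Gram matrix of the vectors $Q_n^\perp\psi_\alpha$. The latter has determinant one because $V$ is unitriangular, so $\log\det G_M \geq 0$. By~\eqref{eq:uv}, $G_{\alpha\alpha} - 1 = \|(V-\Id)\phi_\alpha\|_\Hs^2 \leq \varepsilon_{|\alpha|-1}^2$. The first term tends to $\sigma^{-2}\|s_n - I_nf\|_\Hs^2$ as $M \to \infty$, and this is bounded by~\eqref{eq:shift}. Finally, $G$ is bounded and coercive, so $G_M^{-1} \to G^{-1}$ entrywise. The laws $\mathrm{N}(b_M,G_M^{-1})$, completed with independent standard normal coordinates, thus converge weakly to $\mathrm{N}(b,G^{-1})$ in the product topology. Lower semicontinuity of the divergence yields~\eqref{eq:kl}.
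\end{proof}

No assumption that $f$ belongs to $\Hs$ has been made. If $r = 0$, then $U = V = \Id$, the condition $q_0 < \infty$ is not needed, and we recover~\eqref{eq:source}. If $\sigma = \sigma_\ML > 0$, Pinsker's inequality gives a bound that does not involve the data:
\begin{equation} \label{eq:tv}
\TV\big(\Gamma_n, \GP(s_n,\sigma^2P_n)\big) \leq \theta_n, \quad \text{where} \quad \theta_n = \frac12\bigg(\sum_{\alpha \in \N_0^d}\varepsilon_{\max\{n,|\alpha|-1\}}^2\bigg)^{1/2}.
\end{equation}
If $\sum_k k^{d-1}q_k^2 < \infty$, then $\theta_n$ decreases to zero. For one fixed kernel, the posterior then approaches $\Gamma_n$ uniformly over all data and all nodes in a bounded set.

\subsection{Replicating the Mean and the Distribution Together}

\begin{theorem} \label{thm:both}
Let $A \subset \R^d$ be countable, $r > 0$, and $\varepsilon \in (0,1)$. There are a Taylor kernel and a countable mixture $\Pi$ of centred Gaussian priors, with full support, such that $\Pi$ is exact at every point of $A$ and
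\[
\E_{f \sim \Pi}\,\TV\big(\Pi(\cdot \mid T_{n,a}f), \, \GP(T_{n,a}f,P_{n,a})\big) \leq \varepsilon \quad \text{for all } n \in \N_0 \text{ and all } a \in \R^d \text{ with } \|a\|_1 \leq r .
\]
\end{theorem}

\begin{proof}
Take $\sigma = 1$ and $w_\alpha^2 = \lambda^{|\alpha|}(|\alpha|!)^{-(d+1)}$, so that $q_n^2 = \lambda(n+1)^{-(d+1)}$. Choose $\lambda > 0$ so small that $\theta_0 \leq \varepsilon/3$. The prior $\Pi_0 = \GP(0,K)$ has full support because its RKHS contains all polynomials. Theorem~\ref{thm:exact} gives a mixture $\Pi \geq (1-\varepsilon/3)\Pi_0$ that is exact on $A$.

Fix $n$ and $a$. For a prior $\Lambda$, put $\Lambda^* = \int\GP(T_{n,a}f,P_{n,a})\,\mathrm{d}\Lambda(f)$. The law of $T_{n,a}f$ is the same under $\Lambda$ and $\Lambda^*$, so $\TV(\Lambda,\Lambda^*)$ is the expected distance between their conditional laws. The quantity to be bounded is therefore $\TV(\Pi,\Pi^*)$. Under $\Pi_0$ we have $\E\,\sigma_\ML^2 = 1$, so~\eqref{eq:kl} and the inequalities of Pinsker and Jensen give $\TV(\Pi_0,\Pi_0^*) \leq \theta_n \leq \varepsilon/3$. Moreover, $\TV(\Pi^*,\Pi_0^*) \leq \TV(\Pi,\Pi_0) \leq \varepsilon/3$. The triangle inequality completes the proof.
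\end{proof}

\section{General Gaussian Priors} \label{sec:general}

The condition $q_n \to 0$ makes the prior extremely smooth. In this section we show that leaving the class of Taylor kernels does not avoid this.

Let $\Omega \subset \R^d$ be open and connected and let $f \sim \GP(0,R)$ for a smooth kernel $R$ on $\Omega$. Assume that the RKHS $\Hs$ of $R$ consists of real-analytic functions and contains all polynomials. The last assumption is natural, since posterior means always lie in $\Hs$. The posterior mean given $T_{n,a}g$ is $S_{n,a}g$, where $S_{n,a}$ is the orthogonal projection of $\Hs$ onto $(\ker T_{n,a})^\perp$. We measure its distance from the Taylor polynomial by the operator norm
\[
\delta_n(a) = \|T_{n,a} - S_{n,a}\| .
\]
This is the smallest constant that can replace $\varepsilon_n$ in~\eqref{eq:shift}. The counterpart of $q_n$ is
\[
\tau_n(a,v) = \sup_L \bigg(\frac{\operatorname{Var}[\partial_vLf(a)]}{\operatorname{Var}[Lf(a)]}\bigg)^{1/2},
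\]
where $L$ ranges over the non-zero linear combinations of the derivatives $\mathrm{D}^\alpha$ with $|\alpha| = n$. The variances are the squared norms of the corresponding functionals on $\Hs$, and $\tau_n(a,\cdot)$ is a seminorm on $\R^d$.

\begin{theorem} \label{thm:general}
For all $a,b \in \Omega$ and $n \in \N_0$,
\begin{equation} \label{eq:lower}
\tau_n(a,b-a) \leq \big(\delta_n(a) + \delta_n(b)\big)\big(1 + \delta_{n+1}(a)^2\big)^{1/2}.
\end{equation}
Moreover, the following statements about the limit $n \to \infty$ are equivalent:
\begin{itemize}
\item[(i)] $\delta_n \to 0$ at some $d+1$ affinely independent points of $\Omega$;
\item[(ii)] for some $a \in \Omega$, we have $\delta_n(a) \to 0$ and $\tau_n(a,v) \to 0$ for every $v \in \R^d$;
\item[(iii)] $\delta_n \to 0$ uniformly on bounded subsets of $\Omega$.
\end{itemize}
If they hold, every element of $\Hs$ extends to an entire function of exponential type zero.
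\end{theorem}

\begin{proof}
Let $Q_n$ be the orthogonal projection onto $\Pol_n$. By Lemma~\ref{lem:proj}, $\delta_n(c) = \|T_{n,c} - Q_n\|$ for every $c \in \Omega$, so $\|T_{n,b} - T_{n,a}\| \leq \delta_n(a) + \delta_n(b)$. Let $g \in \Hs$ and $p = T_{n+1,a}g$. For $L$ as above, $Lp$ is affine and $LT_{n,c}p$ is the constant $Lp(c)$. Hence
\[
\partial_{b-a}Lg(a) = Lp(b) - Lp(a) = \big[L(T_{n,b} - T_{n,a})T_{n+1,a}g\big](a).
\]
Taking the supremum over the unit ball of $\Hs$ and using $\|T_{n+1,a}\|^2 = 1 + \delta_{n+1}(a)^2$ proves~\eqref{eq:lower}. Because $\tau_n(a,\cdot)$ is a seminorm, it follows that (i) implies (ii). Clearly (iii) implies (i).

Assume (ii), and translate so that $a = 0$. The operators $T_{n,0}$ are uniformly bounded, so $C = \sup_k\|h_{k,0}\|$ is finite. For $g \in \Hs$, a weak cluster point of $(T_{n,0}g)_n$ has the same derivatives at the origin as $g$, and equals $g$ by analyticity. Polynomials are therefore dense in $\Hs$.

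Let $p$ be a homogeneous polynomial of degree $k+1$ and let $g \in \Hs$. The functional $\langle h_{k,0}\,\cdot\,,g\rangle_\Hs$ is evaluation at the origin of a linear combination $L$ of derivatives of order $k$, and its norm is at most $C\|g\|_\Hs$. Thus
\[
|\langle\partial_bp,g\rangle_\Hs| = |\partial_bLp(0)| \leq C\tau_k(0,b)\|g\|_\Hs\|p\|_\Hs .
\]
For $b$ in a fixed bounded subset of $\Omega$ we obtain $\|\partial_bp\|_\Hs \leq t_k\|p\|_\Hs$, where $t_k = C\sup_b\tau_k(0,b) \to 0$. Put $t_* = \sup_kt_k$.

On polynomials, $T_{n,b} = \exp(-\partial_b)T_{n,0}\exp(\partial_b)$. If $p$ is homogeneous of degree $k > n$, then $T_{n,b}p$ is consequently a linear combination of $\partial_b^mp$ for $k-n \leq m \leq k$, with coefficients of modulus at most $2^m/m!$. For these $m$,
\[
\|\partial_b^mp\|_\Hs \leq t_{k-1}\cdots t_{k-m}\|p\|_\Hs \leq t_nt_*^{m-1}\|p\|_\Hs .
\]
For a polynomial $g$ we have $(T_{n,b} - T_{n,0})g = \sum_{k>n}T_{n,b}h_{k,0}g$, and each $m$ occurs for at most $m$ values of $k$. By density,
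\[
\delta_n(b) \leq \delta_n(0) + \|T_{n,b} - T_{n,0}\| \leq \delta_n(0) + Ct_n\sum_{m=1}^\infty m\frac{2^mt_*^{m-1}}{m!} = \delta_n(0) + 2C\exp(2t_*)\,t_n ,
\]
which proves (iii). The last claim follows from (ii) and the bound
\[
|\mathrm{D}^\alpha g(0)| \leq \|g\|_\Hs \, R(0,0)^{1/2}\prod_{k<|\alpha|}\max_i\tau_k(0,e_i). \qedhere
\]
\end{proof}

For a Taylor kernel $\delta_n(0) = 0$ for every $n$. Taking $L = \mathrm{D}^\alpha$ in~\eqref{eq:lower} and using~\eqref{eq:in} gives
\begin{equation} \label{eq:twosided}
\max_{|\alpha|=n,\ 1 \leq i \leq d}|a_i|\frac{w_{\alpha+e_i}}{w_\alpha} \leq \delta_n(a) \leq \|a\|_1q_n\exp(2\|a\|_1q_0),
\end{equation}
where the lower bound does not require $q_0 < \infty$. Hence $\delta_n \to 0$ at every point if and only if $q_n \to 0$.

\section{Two Toy Examples} \label{sec:examples}

Our first example shows that the thresholds in Theorem~\ref{thm:gauss} are sharp. Consider the inner product kernels
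\[
K(x,y) = \sum_{p=0}^\infty\frac{(\lambda\, x^{\mathsf{T}}y)^p}{(p!)^{2+\kappa}}, \quad \text{for which} \quad \frac{w_{\alpha+e_i}^2}{w_\alpha^2} = \frac{\lambda(\alpha_i+1)}{(|\alpha|+1)^{1+\kappa}},
\]
and derivative data at $a \neq 0$. The values $\kappa = -2,-1,0$ give the Szeg\H{o}, exponential, and Bessel kernels, and by~\eqref{eq:twosided} $\delta_n(a)$ tends to zero for none of them. For $\kappa > 0$, it has the exact order $n^{-\kappa/2}$. For $\kappa > d$, the total variation distance in~\eqref{eq:tv} is $\mathcal{O}(n^{(d-\kappa)/2})$.

For $0 \leq \kappa \leq d$, this distance equals one for every $n$. To see this, choose $i$ with $a_i \neq 0$. In the proof of Theorem~\ref{thm:gauss} we now have $V_{\beta\alpha} = (w_\alpha/w_\beta)(-a)^{\alpha-\beta}/(\alpha-\beta)!$. The non-zero terms of $G_{\alpha,\alpha+e_i} = \sum_\beta V_{\beta\alpha}V_{\beta,\alpha+e_i}$ all have the same sign, so $|G_{\alpha,\alpha+e_i}| \geq |a_i|w_{\alpha+e_i}/w_\alpha$. These numbers are not square-summable when $\kappa \leq d$. Thus $G^{-1} - \Id$ is not Hilbert--Schmidt, and the two laws of $Y$ are mutually singular by the Feldman--H\'ajek theorem \citep[Ch.~6]{Bogachev1998}. The functionals $\Delta^\alpha$ recover $Y$ from a sample, so the two processes are mutually singular as well.

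Our second example shows the role of heavy tails in closed form. Let $d = 1$ and $f(x) = xZ_1 + (1-x)Z_2$, where $Z_1$ and $Z_2$ are independent standard Cauchy variables. For $a \in (0,1)$, the joint density of the value $s = f(a)$ and the slope $v = Z_1 - Z_2$ is
\[
\varrho(s,v) = \frac{1}{\pi^2\,[1 + (s+(1-a)v)^2]\,[1 + (s-av)^2]} .
\]
It is $\mathcal{O}(v^{-4})$ locally uniformly in $s$, which gives (E1). For $s \neq 0$, the two residues of $v \mapsto v\varrho(s,v)$ in the upper half-plane are $\pm[2\pi^2\mathrm{i}(s + \mathrm{i}(1-2a))]^{-1}$ and cancel. The posterior mean of the slope given $f(a)$ is therefore zero, and the prior is exact on the whole interval $(0,1)$. So non-constant samples can occur in Theorem~\ref{thm:open}. We do not know whether degree two can occur.

\section{Conclusion}

We have shown that the prior in a probabilistic Taylor expansion need not be centred at the expansion point. One mixture of Gaussian processes gives the exact Taylor polynomials of all orders on a countable dense set, and one Taylor kernel gives the whole posterior up to an explicit error on a bounded set. Both come at a price that cannot be avoided: heavy tails in the first case and extreme smoothness in the second. It would be useful to know whether the mixture in Theorem~\ref{thm:exact} can be chosen to have finite posterior variances, and whether Theorem~\ref{thm:gauss} extends to scattered nodes in several dimensions.

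\end{document}
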